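# Exploration via Feature Tracking in Generalized Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *feature tracking*, a randomized algorithm for generalized linear contextual bandits whose arm sets may be chosen by an adaptive adversary. The best known regret in this setting, attained by the feature perturbation algorithm of Yi and Oh among others, is $\tilde O(d\sqrt{\kappa_*T}+d^2/\kappa)$. With $K\le d$ arms and a link of unimodal slope, such as the logistic link, we improve both terms, to
$$\tilde O\big(K^{1/4}\sqrt{d\kappa_*T}+d\sqrt K\big).$$
The worst-case slope $\kappa$, which can be exponentially small, no longer appears. For every self-concordant link and every $K$, we obtain $\tilde O\big((d\min\{d,\log K\})^{1/4}\sqrt{d\kappa_*T}+d^2/\kappa\big)$. For long horizons, we match these leading terms up to logarithms by a lower bound valid for each such model.

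## 1 Introduction

In a generalized linear bandit (GLB), an agent repeatedly chooses among at most $K$ feature vectors in $\mathbb R^d$ and receives a reward with mean $\mu(x^\top\theta^*)$. Two slopes of the link $\mu$ enter the known guarantees: the average slope $\kappa_*$ at the optimal arms, and the smallest slope $\kappa$. For the logistic link with $\|\theta^*\|\le S$, we have $1/\kappa\ge\exp(S)$.

Yi and Oh [1] proved that their randomized algorithm GLM-FP has regret
$$\tilde O\big(d\sqrt{\kappa_*T}+d^2/\kappa\big),\tag{1}$$
which equals the best rate of optimistic algorithms [2–5]. The first term is optimal when there are exponentially many arms. For fewer arms and the identity link, Jin [6] recently found the smaller minimax rate against adaptive adversaries. A nonlinear link adds a separate difficulty. The agent does not know the slope at any arm, and learning the slopes to within constant factors is what costs $d^2/\kappa$ in the usual analyses. *Can the optimal curvature-dependent rate be attained without paying this cost?*

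We show that it can when $K\le d$ and the slope is unimodal. Throughout, let
$$k=\min\{K,d\},\qquad \Gamma=\sqrt{k\min\{k,\log 2K\}}\le d .$$
Our contributions are as follows.

- **Regret free of $\kappa$.** For links of unimodal slope, our algorithm GLM-FT has regret $\tilde O(\sqrt{D\kappa_*T}+D)$, where $D=\Gamma\max\{K,d\}$. It needs no warm-up.
- **A smaller leading term for every self-concordant link.** With a second sampling rule, the regret is $\tilde O(\sqrt{\Gamma d\kappa_*T}+d^2/\kappa)$. This implies (1) for every $K$. For polynomially many arms it replaces $d$ by at most $d^{3/4}$ in the leading term.
- **A matching lower bound.** The term $\sqrt{\Gamma d\kappa_*T}$ is necessary, up to logarithms, for each model and each slope that it attains.

## 2 Related works

The rate (1) was obtained for logistic bandits by Abeille et al. [2] and for self-concordant GLBs by Lee et al. [3]. Later work attains it with one-pass updates [4, 5], and Kim et al. [5] leave the optimal size of its second term open. For finitely many arms, Bae and Lee [7] obtain $\sqrt{dT}$ dependence, but their contexts cannot depend on past actions or rewards. Reductions to online regression [8, 9] allow adaptive contexts and avoid $\kappa$, at the price of a factor $\sqrt K$.

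| Algorithm | Link | Arm sets | Regret, $\tilde O(\cdot)$ |
|---|---|---|---|
| GLM-FP [1]; also [3–5] | self-concordant | adaptive | $d\sqrt{\kappa_*T}+d^2/\kappa$ |
| SupSplitLog [7] | logistic | oblivious | $\sqrt{dT}/\kappa+(d/\kappa)^{5/2}$ |
| FastCB [9] | logistic | adaptive | $\sqrt{KdL^*}+Kd$ |
| Jin [6], exponential time | identity | adaptive | $\sqrt{\Gamma dT}$ |
| **GLM-FT, Rule A**, $K\le d$ | self-concordant, unimodal slope | adaptive | $K^{1/4}\sqrt{d\kappa_*T}+d\sqrt K$ |
| **GLM-FT, Rule B** | self-concordant | adaptive | $\sqrt{\Gamma d\kappa_*T}+d^2/\kappa$ |

Here $L^*\ge\kappa_*T$ is the cumulative expected loss of the optimal arms.

Jin's work is the closest to ours. The factor $\Gamma$, the idea of correcting an estimate along displayed features, and the planted construction in our lower bound are due to him. His algorithms enumerate all short sequences of corrections, whereas we learn the correction by a convex program.

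Several other ingredients are adapted from earlier work. Our base update is an online Newton step [10]. The probe recursion is a form of online decorrelation [11], and the wealth update follows coin betting and defensive forecasting [12, 13]. Rule A modifies reweighted inverse gap weighting [9, 14]. Rule B combines the log-determinant barrier [15] with forced exploration as in [16]. Our main new ingredient is a decomposition of the estimation error that holds for nonlinear links even when the slopes are badly estimated.

## 3 Preliminaries

**Notations.** We write $\|x\|_H=\sqrt{x^\top Hx}$. For a distribution $\pi$ on a finite set, $\pi[f]=\sum_x\pi(x)f(x)$. The notation $\tilde O$ hides powers of $\log(dT/\delta)$ and factors polynomial in the model constants $S,M_\mu,\mathcal L_\mu$ of Section 5. It hides no dependence on $K$, $\kappa$ or $\kappa_*$.

**Generalized linear contextual bandit.** In round $t\le T$, an adversary presents a set $\mathcal X_t\subset\mathbb R^d$ of at most $K$ arms, where $K\ge2$. The set may depend on $\theta^*$, the entire past and private randomness. The agent selects $x_t\in\mathcal X_t$ and observes a reward $r_t$ with density
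$$\exp\big(r\,x_t^\top\theta^*-g(x_t^\top\theta^*)\big)$$
with respect to a base measure. With $\mu=\dot g$, the reward has mean $\mu(x_t^\top\theta^*)$ and variance $\dot\mu(x_t^\top\theta^*)$. We write $\mathbb E_t$ for expectation given everything before the draw of $x_t$.

Let $x_{t*}$ be an optimal arm and let $S$ be a known bound on $\|\theta^*\|$. Define
$$R(T)=\sum_{t=1}^T\big(\mu(x_{t*}^\top\theta^*)-\mu(x_t^\top\theta^*)\big),\qquad \kappa_*=\frac1T\sum_{t=1}^T\dot\mu(x_{t*}^\top\theta^*),\qquad \kappa=\min_{|u|\le S}\dot\mu(u).$$

## 4 Algorithm: GLM-FT

The algorithm and its analysis use the link continued affinely outside $[-S,S]$, with continuous derivative. This changes no mean reward, and we still call it $\mu$.

Let $\mathcal L_\mu$ bound $\dot\mu$, fix a radius $B$, and put $G=1+B$. Given the current estimate $\theta_t$, define
$$\psi_{t,x}(u)=\mu(x^\top\theta_t+u)-\mu(x^\top\theta_t)\qquad(|u|\le B),$$
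and extend $\psi_{t,x}$ continuously with slope $\mathcal L_\mu$ for $|u|>B$. For a distribution $\pi_t$ on $\mathcal X_t$, define the convex function $\Phi_t$ and its gradient by
$$\Phi_t(y)=\pi_t\Big[\int_0^{x^\top y}\psi_{t,x}(u)\,du\Big],\qquad F_t(y)=\pi_t\big[\psi_{t,x}(x^\top y)\,x\big].$$

**Algorithm 1 (GLM-FT).** The inputs are $\lambda,\eta,\sigma,z,B$. Set $\theta_1=0$ and $H_1=\lambda I$. Create $2KT$ unused *probes* $j$, each with vector $\phi_{j,1}=0$ and wealth $W_{j,1}=\lambda/(4KT\eta)$. For $t=1,\dots,T$:

1. For each nonzero $x\in\mathcal X_t$, take two unused probes and set their vectors $\phi_{j,t}$ to $\pm\sigma x/\|x\|_{H_t^{-1}}$.
2. Compute $\pi_t$ by Rule A or B below. Set $\Sigma_t=\pi_t[\dot\mu(x^\top\theta_t)xx^\top]$ and $H_{t+1}=H_t+\Sigma_t/G$.
3. For all $j$, set $v_{j,t}=(H_{t+1}+\eta\Sigma_t)^{-1}\phi_{j,t}$ and $\phi_{j,t+1}=H_{t+1}v_{j,t}$.
4. Let $(W'_{j,t})_j$ minimize the following function over $w\ge0$, and set $y_t=\sum_jW'_{j,t}v_{j,t}$:
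$$\Phi_t\Big(\sum_jw_jv_{j,t}\Big)+\sum_jw_j\Big(\log\frac{w_j}{W_{j,t}}-1\Big).$$
5. Play $x_t\sim\pi_t$, observe $r_t$, and set $\zeta_t=(r_t-\mu(x_t^\top\theta_t))x_t$.
6. Set $\theta_{t+1}=\theta_t+H_{t+1}^{-1}(\zeta_t+\eta F_t(y_t))$ and $W_{j,t+1}=W'_{j,t}(1+v_{j,t}^\top\zeta_t)$.

If a wealth becomes nonpositive, the agent plays arbitrarily from then on. This happens only on the failure event of the analysis. A round costs $O(KTd^2+d^3)$ arithmetic operations and at most two convex programs. We treat these programs as solved exactly, as is customary for maximum likelihood estimates.

### 4.1 Sampling rules

Define a bonus and an optimistic logit by
$$b_t(x)=z\|x\|_{H_t^{-1}},\qquad \bar u_t(x)=x^\top\theta_t+b_t(x).$$
Let $\hat x_t$ maximize $\bar u_t$, and put $\hat\omega_t=\dot\mu(\bar u_t(\hat x_t))$. Let $\Omega_t$ be the sum of $\hat\omega_\tau$ over $\tau\le t$, omitting the forced rounds of Rule B.

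**Rule A.** Let $\gamma_t=\sqrt{K\eta\Omega_t/\lambda}$ and $\Delta_t(x)=\mu(\bar u_t(\hat x_t))-\mu(\bar u_t(x))$. Set
$$\pi_t(x)=\frac{1}{K+\gamma_t\Delta_t(x)/\hat\omega_t}\qquad(x\ne\hat x_t),$$
and give the remaining mass to $\hat x_t$.

**Rule B.** Let $\beta=B\sqrt\lambda/4$. If some arm has $\|x\|_{H_t^{-1}}>1/\beta$, put all mass on it and call the round *forced*. Otherwise, let
$$\mathcal A_t=\{x\in\mathcal X_t:x^\top\theta_t\ge\max_{x'\in\mathcal X_t}x'^\top\theta_t-2\},\qquad \gamma_t=\sqrt{k\eta\Omega_t/\lambda}.$$
Choose the distribution $\pi_t$ on $\mathcal A_t$ that maximizes $\pi[\bar u_t]+\gamma_t^{-1}\log\det\pi[xx^\top]$, with the determinant taken on the span of $\mathcal A_t$.

### 4.2 Intuition behind the algorithm

An adaptive adversary can align a feature with the current estimation error. It cannot align that feature with noise that has not yet been drawn. Each probe therefore remembers one displayed feature, played or not, and bets that later residuals will correlate with it. Successful probes gain wealth and determine the correction $y_t$. The estimate follows this correction with a large gain $\eta$, while the noisy gradient $\zeta_t$ keeps gain one.

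## 5 Regret analysis of GLM-FT

We use the standard boundedness and self-concordance conditions, with known constants $S,M_\mu,\mathcal L_\mu\ge1$. Yi and Oh take $S=1$.

**Assumption 1 (Boundedness).** All arms satisfy $\|x\|\le1$, and $\|\theta^*\|\le S$.

**Assumption 2 (Self-concordance).** The function $g$ is three times differentiable on $[-S-1,S+1]$, with $0<\ddot g\le\mathcal L_\mu$. On $[-S,S]$ we have $|\ddot\mu|\le M_\mu\dot\mu$.

The slope is *unimodal* if $\dot\mu$ is first nondecreasing and then nonincreasing on $[-S,S]$, where either part may be empty. The linear, logistic and Poisson links have this property.

### 5.1 Normalization and tuning

Replacing $(r,\theta^*)$ by $(r/M_\mu,M_\mu\theta^*)$ reduces the problem to $M_\mu=1$, at the cost of powers of $M_\mu$. The continued link then satisfies, for all real $u,v$,
$$\dot\mu(u)\le\exp(|u-v|)\,\dot\mu(v),\qquad |\dot\mu(u)-\dot\mu(v)|\le|\mu(u)-\mu(v)|.\tag{2}$$

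We may also assume $K\le(3T)^d$. A larger, even infinite, arm set can be replaced by a maximal $1/T$-separated subset. By (2), this changes $R(T)$ and $\kappa_*T$ by at most $S\mathcal L_\mu$.

Put $\ell=\log(20dT/\delta)$ and $L=\ell+\log2K$. We choose
$$B=2048S^2,\quad \eta=C_1\big(1+\sqrt{k/L}\big),\quad \sigma=\sqrt{\eta L},\quad z=C_2\sigma,\quad \lambda=C_3d\ell^5.\tag{3}$$
Here $C_1,C_2,C_3$ are sufficiently large polynomials in $S$ and $\mathcal L_\mu$, chosen in this order. Below, $C$ and $1/c$ denote quantities bounded by such polynomials and independent of $C_1,C_2,C_3$.

Since $L=O(\ell\min\{k,\log2K\})$, we have
$$z^2+k/\eta=\tilde O(\Gamma),\qquad \frac{\eta z^2\ell^4+d\ell}{\lambda}\le\frac{CC_1^2C_2^2}{C_3}.\tag{4}$$
The choice of $C_3$ makes the last ratio as small as needed.

### 5.2 Decomposition of the estimation error

Let $e_t=\theta^*-\theta_t$ and $h_{t,x}(u)=u\,\psi_{t,x}(u)\ge0$. For small $u$, this is approximately the weighted squared error $\dot\mu(x^\top\theta_t)u^2$.

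**Lemma 1 (Error decomposition).** Under Assumptions 1 and 2 and the tuning (3), the following holds with probability at least $1-\delta/2$. For all $t\le T$ we have $\|e_t\|_{H_t}\le\beta$. Moreover, there are decompositions $e_t=p_t+q_t$ such that
$$|x^\top p_t|\le b_t(x)\le\tfrac12\qquad\text{for all }t\le T,\ x\in\mathcal X_t,$$
and
$$\sum_{t=1}^T\pi_t[h_{t,x}(x^\top e_t)]\le C\lambda,\qquad \sum_{t=1}^T\pi_t[h_{t,x}(x^\top q_t)]\le\frac{C\lambda}{\eta}.$$

Thus the bonus covers one part of the error on every arm. The bound on the other part is smaller, by a factor $\eta$, than the usual $\tilde O(d)$ bound of online regression. Neither statement involves $\kappa$.

### 5.3 Regret bound of GLM-FT

**Theorem 1.** Let $\delta\in(0,1)$, let Assumptions 1 and 2 hold, and use the tuning (3). Against any adaptive adversary, each of the following holds with probability at least $1-\delta$.

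**(a)** If the slope is unimodal, GLM-FT with Rule A satisfies
$$R(T)=\tilde O\big(\sqrt{D\kappa_*T}+D\big),\qquad D=\Gamma\max\{K,d\}.$$
For $K\le d$, this is $\tilde O\big(K^{1/4}\sqrt{d\kappa_*T}+d\sqrt K\big)$.

**(b)** GLM-FT with Rule B satisfies
$$R(T)=\tilde O\big(\sqrt{\Gamma d\kappa_*T}+d^2/\kappa\big).$$

**Discussion of Theorem 1.** For $K\le d$, part (a) divides the first term of (1) by $\sqrt d/K^{1/4}\ge d^{1/4}$ and replaces the second by at most $d^{3/2}$. For logistic bandits, the whole bound is polynomial in $S$. If in addition all mean rewards are at most $1/2$, then $R(T)\le2\kappa_*T$ trivially. The additive term is then absorbed, and $R(T)=\tilde O(K^{1/4}\sqrt{d\kappa_*T})$ at every horizon.

Part (b) implies (1) because $\Gamma\le d$. Yi and Oh define $\kappa$ using only the logits $x^\top\theta$ of displayed arms, with $\theta$ in a known set $\Theta$. When $\Theta$ is convex and contains the origin, part (b) holds with that definition too. It suffices to continue the link, in round $t$, outside the interval $\{x^\top\theta:x\in\mathcal X_t,\theta\in\Theta\}$, since the proof never compares the links of different rounds.

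### 5.4 Proof sketch of Theorem 1

We define $p_t$ by running the adjoint of the probe recursion backward in time. The value $x^\top p_t$ is then controlled by the logarithm of one probe's wealth. To control $q_t=e_t-p_t$, we use the indefinite potential
$$V_t=\|e_t\|_{H_t}^2-(1-\epsilon)\|q_t\|_{H_t}^2+2\eta\sum_jW_{j,t},\qquad \epsilon=\frac1{16G}.\tag{5}$$
We do not linearize its three terms separately, since the estimated slope may be exponentially smaller than the true one. Instead, the main part of their combined decrease is
$$2\eta\,(q_t-y_t)^\top\big(F_t(q_t)-F_t(y_t)\big),$$
which is nonnegative by convexity of $\Phi_t$. This is how the analysis avoids $\kappa$.

Given Lemma 1, the bonus costs about $\sqrt{\eta L\,d\kappa_*T}$. The error $q_t$ costs about $\sqrt{kd\kappa_*T/\eta}$, with $K$ in place of $k$ under Rule A. The choice $\eta\approx\sqrt{k/L}$ gives the theorem. Appendix A contains the full proof.

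## 6 Optimality of the leading term

**Theorem 2.** There are absolute constants $c_0,k_0>0$ with the following property. Fix a model satisfying Assumption 2, a logit $u_0\in(-S,S)$, and $d,K\ge k_0$. For all sufficiently large $T$ and every algorithm, there are a parameter and an adaptive adversary satisfying Assumption 1 such that $\dot\mu(u_0)/2\le\kappa_*\le2\dot\mu(u_0)$ surely and
$$\mathbb E R(T)\ge c_0\sqrt{d\,\dot\mu(u_0)T}\cdot\begin{cases}K^{1/4},&K\le d,\\ \big(d\min\{d,\log K/\log d\}\big)^{1/4},&K>d.\end{cases}$$

For Gaussian rewards this is due to Jin [6], who proves it for all $T\ge d^2$. His construction needs an exactly Gaussian posterior. In Appendix C, we extend it by generating the rewards of a general model, up to a vanishing error, from a hidden Gaussian experiment of comparable Fisher information.

## 7 Conclusion

Tracking displayed features gives the optimal leading dependence on $d$, $K$, $\kappa_*$ and $T$ for GLBs with adaptive arm sets, up to logarithms. With at most $d$ arms and a unimodal slope, it also removes the term $d^2/\kappa$. We do not know the largest $K$ for which both improvements are possible together.

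## References

[1] S. Yi and M. Oh. Exploration via feature perturbation in contextual bandits. NeurIPS, 2025. arXiv:2510.17390.

[2] M. Abeille, L. Faury and C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.

[3] J. Lee, S.-Y. Yun and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. NeurIPS, 2024.

[4] Y.-J. Zhang, S.-A. Xu, P. Zhao and M. Sugiyama. Generalized linear bandits: Almost optimal regret with one-pass update. arXiv:2507.11847, 2025.

[5] S. Kim, J. Lee and S.-Y. Yun. A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971, 2026.

[6] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

[7] S. Bae and D. Lee. Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161, 2026.

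[8] D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[9] D. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. NeurIPS, 2021.

[10] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[11] Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. ICML, 2018.

[12] F. Orabona and D. Pál. Coin betting and parameter-free online learning. NeurIPS, 2016.

[13] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. AISTATS, 2005.

[14] N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[15] D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.

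[16] A. Sawarni, N. Das, S. Barman and G. Sinha. Generalized linear bandits with limited adaptivity. NeurIPS, 2024.

# Appendix

## A Proof of main theorem

Inside $\pi_t[\cdot]$, the letters $e,p,q,y$ stand for the scalars $x^\top e_t,x^\top p_t,x^\top q_t,x^\top y_t$. We also abbreviate
$$\psi=\psi_{t,x},\qquad h=h_{t,x},\qquad \omega=\dot\mu(x^\top\theta_t),\qquad s(u)=\psi(u)/u,\qquad s(0)=\omega.$$
The vectors $p_t,q_t$ will depend on the future. They occur only in pathwise inequalities, where $\pi_t[\cdot]$ is a finite weighted sum. Lemmas B.1–B.3 are stated and proved in Appendix B, and $A$ denotes the constant of Lemma B.3.

Since $\lambda\ge\mathcal L_\mu$, we have $H_{t+1}\preceq2H_t$. Concavity of $\log\det$ then gives
$$\sum_{t\le T}\pi_t\big[\omega\|x\|^2_{H_t^{-1}}\big]\le2G\sum_{t\le T}\operatorname{tr}\big(H_{t+1}^{-1}(H_{t+1}-H_t)\big)\le2G\log\frac{\det H_{T+1}}{\det H_1}\le2Gd\ell.\tag{6}$$

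### A.1 Proof of Lemma 1

**Step 1 (Bounded noise).** Condition on the past and on $x_t$. The noise $\varepsilon=r_t-\mu(x_t^\top\theta^*)$ satisfies $\mathbb E\exp(\pm\varepsilon)\le\exp(\mathcal L_\mu/2)$ by Assumption 2. Put $\delta_0=\delta/(10T)$. Markov's inequality gives $\mathbb P(|\varepsilon|>\mathcal L_\mu+\ell)\le\delta_0$.

Let $E$ be the union of this event with an independent event of probability $\delta_0$. On $E$, replace $\varepsilon$ by $\mathbb E[\varepsilon\mid E]$. By Jensen's inequality,
$$\exp|\mathbb E[\varepsilon\mid E]|\le2\exp(\mathcal L_\mu/2)/\delta_0.$$
The new noise is therefore bounded by $\mathcal L_\mu+\ell$. It has mean zero and no larger variance. The original and modified interactions coincide with probability at least $1-\delta/5$, so we analyze the modified one.

**Step 2 (Probes and wealth).** Once probe $j$ is in use, line 3 gives
$$\|\phi_{j,t}\|^2_{H_t^{-1}}\ge\|v_{j,t}\|^2_{H_{t+1}+\eta\Sigma_t}=\|\phi_{j,t+1}\|^2_{H_{t+1}^{-1}}+\eta\|v_{j,t}\|_{\Sigma_t}^2.$$
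The left side starts at $\sigma^2$. Hence
$$\|v_{j,t}\|\le\sigma/\sqrt\lambda,\qquad \sum_t\|v_{j,t}\|^2_{\Sigma_t}\le\sigma^2/\eta=L.\tag{7}$$

The objective in line 4 is strictly convex and coercive, and its minimizer has positive coordinates. Its first-order condition is
$$W'_{j,t}=W_{j,t}\exp\big(-v_{j,t}^\top F_t(y_t)\big).\tag{8}$$
Let $\Psi_t=\sum_jW_{j,t}$. Using $1-\exp(u)\le-u$, we obtain
$$\sum_jW'_{j,t}\le\Psi_t-y_t^\top F_t(y_t)\le\Psi_t,\qquad \Psi_{t+1}\le\Psi_t+y_t^\top(\zeta_t-F_t(y_t)).\tag{9}$$

Call round $t$ *regular* if $\|e_\tau\|_{H_\tau}\le\beta$ and $\eta\Psi_\tau\le2S^2\lambda$ for all $\tau\le t$. This is determined before $x_t$ is drawn. In a regular round, $\|e_t\|\le B/4$, so $\mathbb E_t\zeta_t=F_t(e_t)$ and $\|\zeta_t\|\le C\ell$. By (4), (7) and (9),
$$|v_{j,t}^\top\zeta_t|\le\tfrac14,\qquad \Psi_{t+1}\le\tfrac54\Psi_t,\qquad \eta\|y_t\|\le2S^2\sigma\sqrt\lambda.\tag{10}$$
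In particular, all wealths remain positive. Lemma B.2(i) also gives
$$\mathbb E_t\big[(r_t-\mu(x_t^\top\theta_t))^2\mid x_t=x\big]\le\dot\psi(e)+s(e)^2e^2\le Cs(e).\tag{11}$$

**Step 3 (Concentration).** Let $\xi_t=\zeta_t-F_t(e_t)$. Apply Lemma B.1 to the following sequences, each set to zero in rounds that are not regular:
$$X_{j,t}=(v_{j,t}^\top\zeta_t)^2-(1-\eta^{-1})v_{j,t}^\top\xi_t,\qquad \frac{2\ell}{\lambda}(\eta y_t-e_t)^\top\xi_t,\qquad \|\zeta_t\|^2_{H_{t+1}^{-1}}.$$
By (4) and (10), all are bounded by one in absolute value. Use failure probability $\exp(-L)$ for each probe and $\exp(-\ell)$ for each of the other two sequences. The total is at most $3\delta/20$.

Outside this event, (11) shows that for every regular round $n$ and every $j$,
$$\sum_{t\le n}X_{j,t}\le C\sum_{t\le n}\pi_t\big[s(e)(x^\top v_{j,t})^2\big]+L,\tag{12}$$
$$2\sum_{t\le n}(\eta y_t-e_t)^\top\xi_t\le\frac{C\ell}{\lambda}\sum_{t\le n}\pi_t\big[\eta^2s(e)y^2+h(e)\big]+\lambda,\tag{13}$$
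$$\sum_{t\le n}\|\zeta_t\|^2_{H_{t+1}^{-1}}\le Cd\ell+\frac C\lambda\sum_{t\le n}\pi_t[h(e)].\tag{14}$$
For (14), we used (6) together with $s(e)\le3\omega$ when $|e|\le1$ and $s(e)\le h(e)$ otherwise.

The rest of the proof is deterministic. We show by induction that round $n$ is regular and that
$$\sum_{t<n}\pi_t\big[s(e)\mathbf 1\{|e|>1\}\big]\le4A^2S^2\lambda/\eta.\tag{15}$$
Both statements hold for $n=1$. Assume that they hold for some $n\le T$.

**Step 4 (The uniformly small part).** Put
$$\chi_t=\eta\big(F_t(e_t)-F_t(y_t)\big)+\xi_t=\eta\big(\zeta_t-F_t(y_t)\big)-(\eta-1)\xi_t.$$
Starting from $p_{n+1}=0$, define $p_t$ backward by
$$(H_{t+1}+\eta\Sigma_t)p_t=H_{t+1}p_{t+1}+\chi_t,\tag{16}$$
and let $q_t=e_t-p_t$. Line 3 and (16) give
$$\phi_{j,t}^\top p_t=\phi_{j,t+1}^\top p_{t+1}+v_{j,t}^\top\chi_t.$$
Suppose probe $j$ was first used in round $\tau\le n$. By (8) and the inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/4$,
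$$\frac{\phi_{j,\tau}^\top p_\tau}{\eta}=\sum_{t=\tau}^n\frac{v_{j,t}^\top\chi_t}{\eta}\le\log\frac{W_{j,n+1}}{W_{j,1}}+\sum_{t\le n}X_{j,t}.$$
By (10), the logarithm is at most $\log(10S^2KT)\le CL$.

To bound the right side of (12), split according to whether $|e|\le1$. Use (7) for the first part. For the second, use (15) when $t<n$ and $s(e)\le\mathcal L_\mu$ when $t=n$. This yields
$$\sum_{t\le n}\pi_t\big[s(e)(x^\top v_{j,t})^2\big]\le3L+\frac{\sigma^2}{\lambda}\Big(\frac{4A^2S^2\lambda}{\eta}+\mathcal L_\mu\Big)\le CL.$$
Thus $\phi_{j,\tau}^\top p_\tau\le C\eta L=C\sigma^2$. Choose $C_2$ at least this constant. Since each arm has probes of both signs,
$$|x^\top p_\tau|\le z\|x\|_{H_\tau^{-1}}\le z/\sqrt\lambda\le1/A\qquad(\tau\le n,\ x\in\mathcal X_\tau).\tag{17}$$

**Step 5 (The potential).** We bound the increment of each term in (5). Expand line 6, and use $\omega e^2/G\le h(e)$ and $\|F_t(y_t)\|^2\le\mathcal L_\mu\pi_t[h(y)]$. This gives
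$$\|e_{t+1}\|^2_{H_{t+1}}-\|e_t\|^2_{H_t}\le\pi_t\Big[-h(e)-2\eta e\psi(y)+\frac{2\eta^2\mathcal L_\mu}{\lambda}h(y)\Big]-2e_t^\top\xi_t+2\|\zeta_t\|^2_{H_{t+1}^{-1}}.$$

Next, line 6 and (16) give a recursion for $q_t$ in which the noise cancels:
$$q_{t+1}=q_t-H_{t+1}^{-1}\Big(F_t(e_t)-\eta\big(F_t(e_t)-\Sigma_tp_t-2F_t(y_t)\big)\Big).$$
Expanding the square, dropping its quadratic term and using $H_{t+1}\succeq H_t$, we get
$$\|q_t\|_{H_t}^2-\|q_{t+1}\|^2_{H_{t+1}}\le\pi_t\big[2q\psi(e)-2\eta q(\psi(e)-\omega p-2\psi(y))\big].$$

Finally, (9) reads
$$\Psi_{t+1}-\Psi_t\le\pi_t[y(\psi(e)-\psi(y))]+y_t^\top\xi_t.$$

Add these three inequalities with weights $1$, $1-\epsilon$ and $2\eta$. With $\mathcal Q$ as in Lemma B.3, the result is
$$V_{t+1}-V_t\le\pi_t\Big[-h(e)+2|q\psi(e)|-2\eta\mathcal Q+\frac{2\eta^2\mathcal L_\mu}{\lambda}h(y)\Big]+2(\eta y_t-e_t)^\top\xi_t+2\|\zeta_t\|^2_{H_{t+1}^{-1}}.\tag{18}$$

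**Step 6 (Closing the induction).** By (17) and regularity, Lemma B.3 applies to every arm in every round $t\le n$. Write $\bar h=h(q)+h(y)$. The lemma gives
$$\mathcal Q\ge\frac{\bar h}{A}-\frac{Az^2}{\lambda}h(e),\qquad s(e)y^2\le A\bar h,\qquad 2|q\psi(e)|\le\frac{h(e)}4+4s(e)q^2\le\frac{h(e)}4+4A\bar h.$$
Sum (18), and apply (13), (14) and $V_1\le2S^2\lambda$. We obtain
$$V_{n+1}+\Big(\frac34-\frac{2A\eta z^2+C\ell}{\lambda}\Big)\sum_{t\le n}\pi_t[h(e)]+\Big(\frac{2\eta}A-4A-\frac{C\ell\eta^2}{\lambda}\Big)\sum_{t\le n}\pi_t[\bar h]\le3S^2\lambda+Cd\ell.$$
Take $C_1\ge8A^2$, and take $C_3$ large in (4). Since $q_{n+1}=e_{n+1}$, it follows that
$$\epsilon\|e_{n+1}\|^2_{H_{n+1}}+2\eta\Psi_{n+1}+\frac12\sum_{t\le n}\pi_t[h(e)]+\frac\eta A\sum_{t\le n}\pi_t[\bar h]\le4S^2\lambda.\tag{19}$$

Every term on the left is nonnegative. Hence $\|e_{n+1}\|^2_{H_{n+1}}\le64GS^2\lambda\le\beta^2$ and $\eta\Psi_{n+1}\le2S^2\lambda$, so round $n+1$ is regular. Lemma B.3(i) and (19) give (15) for $n+1$. This completes the induction, and (17) and (19) with $n=T$ prove the lemma. ∎

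### A.2 Proof of Theorem 1

**Step 1 (Conditional regret).** Let $\mu_t^*=\mu(x_{t*}^\top\theta^*)$ and $\mathrm{Reg}_t=\mu_t^*-\pi_t[\mu(x^\top\theta^*)]$. The regret of a round lies in $[0,2S\mathcal L_\mu]$. By Lemma B.1, with probability at least $1-\delta/2$,
$$R(T)\le2\sum_t\mathrm{Reg}_t+C\ell.$$
We work on this event and that of Lemma 1. Put $\mathcal H_t=\pi_t[h(q)]$, so that $\sum_t\mathcal H_t\le C\lambda/\eta$.

Let $m=K$ under Rule A and $m=k$ under Rule B. Over the rounds that are not forced, $\gamma_t$ is nondecreasing and $\sum_t\hat\omega_t/\sqrt{\Omega_t}\le2\sqrt{\Omega_T}$. Summing over these rounds gives
$$\sum_t\Big(\frac{m\hat\omega_t}{\gamma_t}+\gamma_t\mathcal H_t\Big)\le C\sqrt{m\lambda\Omega_T/\eta}.\tag{20}$$

**Step 2 (Rule A: lack of optimism).** Let $Y_t=\big(\mu_t^*-\mu(\bar u_t(\hat x_t))\big)_+$. We claim that
$$Y_t\le4(K+\gamma_t)\mathcal H_t+K\hat\omega_t/\gamma_t.\tag{21}$$
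Suppose $Y_t>0$. In this step we drop the index $t$ and evaluate $\Delta,\pi,q,\psi,h$ at $x_*$. We have
$$\bar u(x_*)\le\bar u(\hat x)<x_*^\top\theta^*.$$
The distance $l$ between the outer two points satisfies $l\le q$, because the bonus covers $x_*^\top p$. Since the bonus is at most $1/2$, (2) gives $Y+\Delta\le2\psi(q)$. Thus $l(Y+\Delta)\le2h(q)$.

By unimodality, $\dot\mu\le\hat\omega$ on at least one side of $\bar u(\hat x)$, so $\min\{Y,\Delta\}\le\hat\omega l$. By the second inequality in (2), $Y\le l(\hat\omega+Y)$. Therefore
$$Y\Delta/\hat\omega\le2h(q),\qquad Y^2\le2h(q)(\hat\omega+Y).$$

Rule A guarantees $\pi\cdot(K+\gamma\Delta/\hat\omega)\ge1$, including when $x_*=\hat x$. Also $\pi h(q)\le\mathcal H$. There are two cases.

- If $\pi\gamma\Delta/\hat\omega\ge1/2$, then $Y\le2\pi\gamma Y\Delta/\hat\omega\le4\gamma\mathcal H$.
- Otherwise $\pi K\ge1/2$, so $Y^2\le4K\mathcal H(\hat\omega+Y)$. Hence $Y\le4K\mathcal H+2\sqrt{K\mathcal H\hat\omega}\le(4K+\gamma)\mathcal H+K\hat\omega/\gamma$.

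This proves (21).

**Step 3 (Rule A: solving the inequality).** Define
$$U_t=Y_t+\pi_t[\Delta_t]+\pi_t\big[|\mu(\bar u_t(x))-\mu(x^\top\theta^*)|\big],\qquad U=\sum_tU_t.$$
Both $\mathrm{Reg}_t$ and $|\mu_t^*-\mu(\bar u_t(\hat x_t))|$ are at most $U_t$. By (2),
$$\hat\omega_t\le\dot\mu(x_{t*}^\top\theta^*)+U_t,\qquad \pi_t[\omega]\le2(\hat\omega_t+\pi_t[\Delta_t]).$$
Consequently, both $\Omega_T$ and $\sum_t\pi_t[\omega]$ are at most $4(\kappa_*T+U)$.

Rule A gives $\pi_t[\Delta_t]\le K\hat\omega_t/\gamma_t$. By (20) and (21), the first two terms of $U_t$ sum to at most
$$CK\lambda/\eta+C\sqrt{K\lambda\Omega_T/\eta}.$$
By (2) and Lemma B.2(ii), the third term is at most $\pi_t[2\omega b_t+\omega|e|+2h(e)]$. Cauchy–Schwarz, (6), the bound $\omega e^2\le Gh(e)$ and Lemma 1 show that its sum is at most
$$C\sqrt{(z^2d\ell+\lambda)\sum_t\pi_t[\omega]}+C\lambda.$$

With $D'=K\lambda/\eta+z^2d\ell+\lambda$, we have shown
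$$U\le C\sqrt{D'(\kappa_*T+U)}+CD'.$$
Hence $U\le C(\sqrt{D'\kappa_*T}+D')$. Since $Kd=k\max\{K,d\}$, (4) gives $D'=\tilde O(D)$. This proves (a).

**Step 4 (Rule B).** A forced round contributes at least $\kappa/\beta^2$ to (6). There are therefore at most $2Gd\ell\beta^2/\kappa$ forced rounds, and their total regret is $\tilde O(d^2/\kappa)$.

In any other round, $|x^\top e_t|\le1$ for all arms, so $x_{t*}\in\mathcal A_t$. The true and estimated logits of the arms in $\mathcal A_t$, together with $\bar u_t(\hat x_t)$, lie in an interval of length four. By (2), all slopes on this interval are within a factor $\exp(4)$ of $\hat\omega_t$. In particular, $\Omega_T\le C\kappa_*T$.

Let $P=\pi_t[xx^\top]$, inverted on the span of $\mathcal A_t$. If that span is zero, the round has no regret. Otherwise, first-order optimality of $\pi_t$ in the direction of $x_{t*}$ gives
$$\bar u_t(x_{t*})-\pi_t[\bar u_t]\le\big(k-\|x_{t*}\|^2_{P^{-1}}\big)/\gamma_t.$$
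Lemma 1 gives $\bar u_t(x)-2b_t(x)\le x^\top\theta^*-x^\top q_t\le\bar u_t(x)$. Hence
$$\begin{aligned}
x_{t*}^\top\theta^*-\pi_t[x^\top\theta^*]
&\le\frac{k-\|x_{t*}\|_{P^{-1}}^2}{\gamma_t}+\big(\|x_{t*}\|_{P^{-1}}+1\big)\sqrt{\pi_t[q^2]}+2\pi_t[b_t]\\
&\le\frac{k+1}{\gamma_t}+\frac{\gamma_t}2\pi_t[q^2]+2\pi_t[b_t].
\end{aligned}$$
Multiplying by the slope and using $\omega q^2\le Gh(q)$, we obtain
$$\mathrm{Reg}_t\le C\big(k\hat\omega_t/\gamma_t+\gamma_t\mathcal H_t+\pi_t[\omega b_t]\big).$$
By (20), (6) and Cauchy–Schwarz, these rounds contribute at most
$$C\sqrt{(k\lambda/\eta+z^2d\ell)\,\kappa_*T}=\tilde O\big(\sqrt{\Gamma d\kappa_*T}\big).$$
This proves (b). ∎

## B Supporting lemmas

**Lemma B.1 (Freedman-type inequality).** If $(X_t)$ is adapted and $|X_t|\le1$, then with probability at least $1-\delta'$, for all $n$,
$$\sum_{t\le n}X_t\le\sum_{t\le n}\mathbb E_t[X_t+X_t^2]+\log(1/\delta').$$

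*Proof.* We have $\exp(u)\le1+u+u^2$ for $|u|\le1$. So $\exp\sum_{t\le n}(X_t-\mathbb E_t[X_t+X_t^2])$ is a supermartingale, and Ville's inequality applies. ∎

In the next two lemmas, $\psi$ is any of the functions $\psi_{t,x}$. Thus $\psi(0)=0$, $\dot\psi(0)=\omega$ and $0<\dot\psi\le\mathcal L_\mu$. The function $\psi$ satisfies (2) on $[-B,B]$ and has slope $\mathcal L_\mu$ outside this interval.

**Lemma B.2.**

(i) If $|u|\le B$ and $v$ lies between $0$ and $u$, then $\dot\psi(v)\le Gs(u)$.

(ii) For all $u$, we have $\omega u^2\le Gh(u)$ and $|\psi(u)-\omega u|\le2h(u)$.

(iii) If $|u|\le B$, then $s(u)y^2\le C(h(u)+h(y))$ for all $y$.

*Proof.* (i) On an interval of length $l\le B$ with endpoint $v$, the average of $\dot\psi$ is at least $\dot\psi(v)(1-\exp(-l))/l\ge\dot\psi(v)/(1+l)$. Apply this to the intervals from $v$ to $0$ and from $v$ to $u$.

(ii) For $|u|\le B$, the first bound follows from (i). The second follows by integrating $|\dot\psi(v)-\omega|\le|\psi(v)|\le|\psi(u)|$. For $|u|>B$, the slope $s(u)$ is a weighted average of $s(\pm B)$ and $\mathcal L_\mu$, so the first bound persists. In this case, $|\psi(u)-\omega u|\le G|\psi(u)|\le2h(u)$.

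(iii) If $|u|\le1$, then $s(u)y^2\le3\omega y^2\le3Gh(y)$. If $|u|>1$ and $|y|\le2B$, then $s(u)y^2\le4B^2h(u)$. If $|y|>2B$, then $s(u)y^2\le\mathcal L_\mu y^2\le2h(y)$. ∎

**Lemma B.3 (Monotonicity inequality).** There is $A\ge2$, polynomial in $B$, with the following property. Let $e=p+q$, where $|e|\le B/4$ and $|p|\le1/A$, and let $y\in\mathbb R$. Put $\epsilon=1/(16G)$, $\bar h=h(q)+h(y)$ and
$$\mathcal Q=e\psi(y)+y\big(\psi(y)-\psi(e)\big)+(1-\epsilon)\,q\big(\psi(e)-\omega p-2\psi(y)\big).$$
Then:

(i) $s(e)\big(q^2+y^2+\mathbf 1\{|e|>1\}\big)\le A\bar h$.

(ii) $\mathcal Q\ge\bar h/A-Ap^2h(e)$.

*Proof.* Note that $|p|\le1/2$ and $|q|\le B/2$.

(i) Since $s(u)=\int_0^1\dot\psi(au)\,da$, (2) gives $s(e)\le2s(q)$. If $|e|>1$, then $4q^2>1$. The claim now follows from Lemma B.2(iii).

(ii) Let $J=(q-y)(\psi(q)-\psi(y))\ge0$. With $q,y$ fixed, the value of $\mathcal Q$ at $p=0$ is
$$\mathcal Q_0=J+\epsilon h(q)-2\epsilon q(\psi(q)-\psi(y)).$$
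We first show that $\mathcal Q_0\ge c\bar h$. Replacing $\psi(u)$ by $-\psi(-u)$ if necessary, assume $q\ge0$. Consider the subtracted term.

- If $y\ge q$, it is nonpositive.
- If $q-y\ge4\epsilon q$, it is at most $J/2$.
- Otherwise, Lemma B.2(i) gives $\psi(q)-\psi(y)\le4\epsilon G\psi(q)=\psi(q)/4$, so it is at most $\epsilon h(q)/2$.

Thus $\mathcal Q_0\ge J/2+\epsilon h(q)/2$. It remains to check that $h(y)\le C(J+h(q))$.

- If $y\le0$, then $h(y)\le J$.
- If $y>0$ and $\psi(y)\le2\psi(q)$, Lemma B.2(iii) gives $h(y)\le2\sqrt{s(q)y^2h(q)}\le C\sqrt{\bar h\,h(q)}$. Hence $h(y)\le Ch(q)$.
- If $\psi(y)>2\psi(q)$, then $\psi(y)-\psi(q)\ge\psi(y)/2$. Also $y-q\ge y/(2G)$, by Lemma B.2(i) when $y\le B$ and by $q\le B/2$ when $y>B$. Hence $h(y)\le4GJ$.

This proves $\mathcal Q_0\ge c\bar h$.

Now let $\rho=\psi(e)-\psi(q)-\omega p=\int_q^e(\dot\psi(v)-\omega)\,dv$. By (2),
$$|\rho|\le|p|\max\{|\psi(q)|,|\psi(e)|\}\le|p|\big(|\psi(q)|+\omega|p|+|\rho|\big),$$
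so $|\rho|\le2|p|(|\psi(q)|+\omega|p|)$. Direct substitution gives
$$\mathcal Q-\mathcal Q_0=\big((1-\epsilon)q-y\big)\rho+p\big(\psi(y)-\omega y\big).$$
Lemma B.2 and $|p|\le|e|+|q|$ give
$$(|q|+|y|)|\psi(q)|\le C\bar h,\qquad \omega|p|(|q|+|y|)\le C\Big(\bar h+\sqrt{\bar h\,h(e)}\Big),\qquad |\psi(y)-\omega y|\le2\bar h.$$
Therefore
$$\mathcal Q\ge c\bar h-C|p|\bar h-C|p|\sqrt{\bar h\,h(e)}.$$
Young's inequality and a sufficiently large $A$ finish the proof. ∎

## C Proof of Theorem 2

Notation in this appendix is local, and $C,c$ are absolute constants. Let $n_0$ be a large absolute constant and put $k_0=4n_0$. For integers $b\ge1$ and $n\ge n_0$ with $bn\le d/4$ and $n^b\le K$, we prove the lower bound
$$c\,(b^2n)^{1/4}\sqrt{d\nu T},\qquad \nu=\dot\mu(u_0).$$
For $K\le d$, the theorem follows with $b=1$ and $n=\lfloor K/4\rfloor$. For $K>d$, take $b=\lfloor\min\{\log K/\log d,\ d/(4n_0)\}\rfloor$ and $n=\lfloor d/(4b)\rfloor$.

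Choose $a\in(0,1)$ with $|u_0|<aS$. We use features $(a,\sqrt{1-a^2}\,x)$ and the parameter $(u_0/a,\vartheta/\sqrt{1-a^2})$, where $x,\vartheta\in\mathbb R^{d-1}$ and $\|x\|\le1$. The logit is then $u_0+x^\top\vartheta$. Draw $\vartheta\sim\mathcal N(0,\tau^2I)$, where $\tau^2=d/(128\nu T)$.

**Step 1 (A Gaussian surrogate).** Let $P_0$ be the reward law at logit $u_0$. In round $t$, draw $r_t^+,r_t^-$ independently from $P_0$ and set
$$\chi_t=\sqrt{\pi/2}\,(r_t^+-r_t^-),\qquad y_t\sim\mathcal N(\chi_tx_t^\top\vartheta,1).$$
The surrogate reward is $r_t^+$ if $y_t>0$, and $r_t^-$ otherwise. Note that $\mathbb E\chi_t^2=\pi\nu<4\nu$.

At $h=x_t^\top\vartheta$, the surrogate and true densities with respect to $P_0$ are
$$2\,\mathbb E_{r'\sim P_0}\Phi\big(\sqrt{\pi/2}\,h(r-r')\big)\qquad\text{and}\qquad \exp\big(hr-g(u_0+h)+g(u_0)\big),$$
where $\Phi$ is the standard normal distribution function. At $h=0$, both equal one and have derivative $r-\mu(u_0)$.

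For $|h|\le1/2$, the difference quotients of their square roots are bounded by a multiple of $(1+|r|)\exp(|r|/4)$, which lies in $L^2(P_0)$. By dominated convergence, the squared Hellinger distance between the two laws is $o(h^2)$.

**Step 2 (The adversary).** We follow the planted construction of [6], run in the surrogate model. Use $m=\lceil d/(b\sqrt n)\rceil$ phases of length $N=\lfloor T/m\rfloor$. Put $\alpha^2=c_1\tau^2/\sqrt n$, where $c_1\le1/64$ is a small absolute constant.

By the law of large numbers, $\sum\chi_t^2\le4\nu N$ in every phase with probability tending to one. In Steps 2 and 3, we condition on a sequence of pairs $(r_t^+,r_t^-)$ with this property.

At the start of a phase, suppose that $\vartheta$ is conditionally $\mathcal N(\bar\vartheta,\Xi)$, where
$$\Xi\preceq\tau^2I,\qquad \operatorname{tr}(\tau^2I-\Xi)\le d\tau^2/16.\tag{22}$$
At most $d/8$ eigenvalues of $\Xi$ are below $\tau^2/2$. So there is a subspace of dimension $bn$, orthogonal to $\bar\vartheta$, whose projection $\Pi$ satisfies $\Xi\succeq\alpha^2\Pi$. Split it into $b$ orthogonal blocks of dimension $n$. We can write
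$$\vartheta=\bar\vartheta+\alpha\sum_{i\le b}Z_i+\vartheta',$$
where $Z_i$ is standard Gaussian on block $i$, $\vartheta'\sim\mathcal N(0,\Xi-\alpha^2\Pi)$, and all are independent. The adversary samples $(Z_i)$ from its conditional law given $\vartheta$.

It then draws independent uniform indices $J_i\in\{1,\dots,n\}$ and sets $Z_{i,J_i}=Z_i$. The other vectors $Z_{i,j}$ are fresh standard Gaussians on block $i$. With $\hat Z=Z/\|Z\|$, the arms throughout the phase are the unit vectors
$$b^{-1/2}\sum_{i\le b}\hat Z_{i,j_i},\qquad (j_1,\dots,j_b)\in\{1,\dots,n\}^b.$$
The array $(Z_{i,j})$, the indices $(J_i)$ and $\vartheta'$ are independent.

After the phase, we condition also on the array, the indices, the agent's choices and the variables $y_t$. The posterior remains Gaussian. Planting lowers the trace of its covariance by $bn\alpha^2$, and observation $t$ lowers it by at most $\tau^4\chi_t^2$. The total decrease over all phases is at most
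$$mbn\alpha^2+4\nu T\tau^4\le d\tau^2/16,$$
so (22) persists. In leftover rounds, or if (22) fails for a sequence of pairs outside our conditioning, the adversary offers only $x=0$.

**Step 3 (Regret in a phase).** Fix a block $i$. Compare the phase with a null version in which $\alpha Z_{i,J_i}$ is deleted from $\vartheta$. Under the null, the agent's choices are independent of $J_i$.

An $n\times n$ standard Gaussian matrix has expected squared operator norm at most $Cn$. Averaging over $J_i$ therefore gives $\mathbb E_{\rm null}(x_t^\top Z_{i,J_i})^2\le C/b$. Hence
$$\mathrm{KL}(\text{null}\,\|\,\text{planted})\le\tfrac12\alpha^2\cdot4\nu N\cdot C/b\le Cc_1.$$
By Pinsker's inequality, in any round the chosen index $j_i$ equals $J_i$ with probability at most $1/n+C\sqrt{c_1}$. This is at most $1/64$ for small $c_1$ and large $n_0$.

For $j\ne J_i$, the variable $\hat Z_{i,j}^\top Z_{i,J_i}$ is standard normal. Cauchy–Schwarz and the Gaussian maximal inequality now give
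$$\mathbb E\,x_t^\top\vartheta\le\alpha\sqrt b\big(\sqrt n/8+\sqrt{2\log2n}\big)+\tau\sqrt{2b\log n}\le\alpha\sqrt{bn}/4.$$
The last step holds for large $n_0$, because $\alpha\sqrt n=\sqrt{c_1}\,\tau n^{1/4}$.

For the arm indexed by $(J_i)$, the expected value of $x^\top\vartheta$ is at least $\alpha\sqrt{bn}/2$. Summing over rounds and removing the conditioning, we obtain
$$\mathbb E\sum_t(x_{t*}-x_t)^\top\vartheta\ge c\,(b^2n)^{1/4}\sqrt{dT/\nu}.\tag{23}$$

**Step 4 (Transfer to the true model).** The sum in (23) lies in $[0,2T\|\vartheta\|]$, and the law of $\sqrt T\vartheta$ does not depend on $T$. So there is $\rho$, independent of $T$ and of the algorithm, such that the event $\|\vartheta\|>\rho/\sqrt T$ contributes at most half of the bound (23). Some fixed $\vartheta$ with $\|\vartheta\|\le\rho/\sqrt T$ therefore attains at least half of it.

In the true model with this parameter, let the adversary sample $(r_t^+,r_t^-,y_t)$ from their surrogate conditional law given $(\vartheta,x_t,r_t)$, and otherwise act as before. The two interactions now differ only in their reward kernels. By Step 1, their Hellinger affinity is at least $(1-o(1/T))^T$, uniformly over algorithms. Their total variation distance thus tends to zero. Since the sum in (23) is at most $2\rho\sqrt T$, its expectation changes by $o(\sqrt T)$.

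For large $T$, the parameter has norm at most $S$, and all slopes between the displayed logits lie in $[\nu/2,2\nu]$. Multiplying by $\nu/2$ proves the theorem. ∎

## D Limitations

Our constants are large, and we report no experiments. The leading terms depend polynomially on $S$ and $\mathcal L_\mu$, whereas that of [3] has no polynomial dependence on $S$. For the Poisson link, $\mathcal L_\mu$ itself grows exponentially with $S$. The algorithm stores up to $2KT$ probes, so it is not one-pass. Theorem 2 concerns long horizons, and we do not claim that the additive terms of Theorem 1 are optimal.
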